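\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\ord}{\mathrm{o}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\trunc}{trunc}

\title{Polynomially Faster Exact Greedy MAP Inference for\\ Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm is the standard method of maximum a posteriori (MAP) inference for determinantal point processes (DPPs). To select $k$ of $n$ vectors in $\R^d$, the lazy and fast implementation of Hemmi et al.\ takes $\Ord(nd+U(d+\log n))$ time, where $U\le kn$ counts the Cholesky entries it computes. We show that for every $\eta>0$ there is $\varepsilon>0$ such that the same solution can be found deterministically in $\Ord((n^{1+\eta}+U^{1-\varepsilon})d)$ time. The worst-case time thus drops from $\Ord(knd)$ to $k^{1-\Omega(1)}nd$ whenever $k=n^{\Omega(1)}$. For large $k$ we also give an $\Ord(n^{1.46}d)$-time implementation. When $k=d=n$, its exponent is $2.46$, against $2.4998\ldots$ obtainable from recent work on dynamic matrix inverse. Both results hold for all real inputs in exact arithmetic. They rest on a data structure that returns any column of a matrix product polynomially faster than a matrix-vector multiplication, even when its preprocessing time is close to linear.
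\end{abstract}

\section{Introduction}\label{sec:intro}
A determinantal point process (DPP) represents items by vectors and gives each subset a probability proportional to the squared volume that its vectors span~\cite{KT12}. Likely subsets consist of long vectors pointing in different directions, which makes DPPs useful for recommendation and summarization. Finding the most likely subset, called \emph{maximum a posteriori} (MAP) inference, is NP-hard~\cite{KLQ95}. The usual substitute is the greedy algorithm (\textsc{Greedy}), which approximates the log-determinant within a factor of $1-1/\mathrm{e}$ when this function is monotone~\cite{NWF78}.

Suppose that $k$ items are to be chosen from $n$ vectors in $\R^d$. \textsc{FastGreedy} of Chen et al.~\cite{CZZ18} computes one column of a Cholesky factor per step and takes $\Ord(knd)$ time. Hemmi et al.~\cite{HOSFI22} combined it with the lazy evaluation of Minoux~\cite{Min78}. Their main theorem states that the resulting \textsc{LazyFastGreedy} takes $\Ord(nd+U(d+\log n))$ time, where $U$ is the number of off-diagonal entries it computes. Since $U$ can be $\Theta(kn)$, the worst-case cost is still one matrix-vector product per step. These products cannot simply be batched into a fast matrix multiplication, because each one determines the next.

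\textbf{Our main contribution} is to make each product polynomially cheaper without knowing the later ones. The vector multiplied in a step always belongs to one of the $n$ items, and we show that such a list of possible vectors can be exploited at a cost close to that of reading it. Our results are as follows.
\begin{enumerate}
\item For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that matrices $X\in\R^{n\times D}$ and $Y\in\R^{D\times n}$ with $D\ge n^\delta$ can be preprocessed in $\Ord(n^{1+\delta}D)$ time, after which any column of $XY$ is computed in $\Ord(n^{1-\varepsilon}D)$ time (Theorem~\ref{thm:thin}).
\item For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that the greedy solution can be computed in time
\[
\Ord\bigl(\min\{\,nd+U(d+\log n),\ (n^{1+\eta}+U^{1-\varepsilon})\,d\,\}\bigr)
\]
(Theorem~\ref{thm:main}). This improves the worst-case bound by a polynomial factor whenever $k\ge n^\tau$, however small the constant $\tau>0$ is (Corollary~\ref{cor:worst}).
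\item The greedy solution can also be computed in $\Ord(n^{1.46}d)$ time, and in $\Ord(n^{1.46}k)$ time if the kernel matrix is given (Theorem~\ref{thm:large}).
\end{enumerate}
All the algorithms are deterministic and select exactly the items that \textsc{Greedy} selects, with no assumption on conditioning or on gaps between marginal gains. The results are asymptotic. Our $\varepsilon$ is exponentially small in $1/\eta$, and we claim neither practical speed nor floating-point stability.

\subsection{Related work}
\textsc{Greedy} makes the same choices as Cholesky factorization with diagonal pivoting and QR factorization with column pivoting~\cite{BG65}, so our bounds also apply to finding those pivots. Han et al.~\cite{HKPS17} and Martinsson et al.~\cite{MQHG15} accelerate the selection by approximation or sketching, which may change the output. Armstrong and Damle~\cite{AD25} preserve the pivots while working on a subset of the columns, but do not improve the worst-case order.

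A step of \textsc{Greedy} can be expressed by $\Ord(1)$ entry updates and a column query to a dynamic matrix inverse~\cite{San04,BNS19}. With current matrix multiplication bounds, this gives $n^{2.5+\ord(1)}$ time for $k=d=n$. The hinted matrix-vector conjectures of van den Brand et al.~\cite{BNS19} asserted that the underlying trade-off is optimal. Alman and Vassilevska Williams~\cite{AV26} refuted them for thin matrices by a data structure for single entries of a matrix product. Alman, Nogler, and Vassilevska Williams~\cite{ANV26} extended it to inner dimension beyond $\sqrt n$ and obtained a dynamic inverse with update time $\Ord(n^{1.4998668})$ and entry query time $\Ord(n^{0.4998668})$. We regard the resulting $\Ord(n^{2.4998668})$ as the best previous bound for \textsc{Greedy} with $k=d=n$, although we have not seen this consequence stated. The preprocessing bounds in these works are close to quadratic in $n$, and so exceed $knd$ when $k$ and $d$ are small powers of $n$. Our data structure answers only column queries, but needs far less preprocessing.

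Several of our ideas have precedents. Answering a query from stored sums and a few fresh products is the approach of~\cite{AV26}, and computing the stored sums by rectangular products resembles the lifting in~\cite{ANV26}. Our construction is modeled on coded caching~\cite{MN14}, where each user cancels the unwanted terms of a common message using a small part of the data. Shanmugam et al.~\cite{STD17} made this possible with polynomially many packets, using the graphs of Alon, Moitra, and Sudakov~\cite{AMS12}. We need the cancellation to be computationally cheap as well. For this we use polynomials and their derivatives, the ingredients of multiplicity codes~\cite{KSY14}.

\section{Background}\label{sec:background}
We write $[n]=\{1,\dots,n\}$ and denote by $L[S]$ the principal submatrix of $L$ on $S$. As in~\cite{CZZ18,HOSFI22}, arithmetic operations and comparisons on reals take unit time. The notation $\tO$ hides factors polynomial in $\log n$.

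\paragraph{DPP MAP inference.}
The input is $B\in\R^{d\times n}$ and $k\le\min\{n,d\}$. The kernel matrix is $L=B^\top B$, and the objective is $f(S)=\log\det L[S]$. Following~\cite{HOSFI22}, we also consider the \emph{$L$-input setting}, where entries of $L$ can be read in constant time.

\paragraph{Matrix multiplication.}
Let $\MM(n_1,n_2,n_3)$ be the time to multiply an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix, including reading and writing them. Its exponent is defined by $\MM(n^{a_1},n^{a_2},n^{a_3})=n^{\omega(a_1,a_2,a_3)+\ord(1)}$ and is symmetric in the three arguments. All our final bounds have slack in the exponent, so finitely many fixed multiplication algorithms suffice. Sections~\ref{sec:column} and~\ref{sec:greedy} use only $\omega(6,6,1)=12$, due to Coppersmith~\cite{Cop82}. Section~\ref{sec:large} uses the following extension of the bound $\omega(1,1,1)\le9/4$ of~\cite{Ope26}.

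\begin{prop}[\cite{Uzn26,ABZ26}]\label{prop:mm}
Let $a_1\ge a_2\ge a_3>0$. If $a_3\le a_1a_2/(a_1+a_2)$, then $\omega(a_1,a_2,a_3)=a_1+a_2$. Otherwise,
\[
\omega(a_1,a_2,a_3)\le\bar\omega(a_1,a_2,a_3):=\frac{(a_1a_2+a_2a_3+a_3a_1)^2}{4a_1a_2a_3}.
\]
\end{prop}

\subsection{Lazy and fast greedy algorithm for DPP MAP inference}\label{sec:lazyfast}
Let $j_1,j_2,\dots$ be the items chosen by \textsc{Greedy}, and let $S^{(t)}=\{j_1,\dots,j_t\}$. Define the Schur complements
\begin{equation}\label{eq:schur}
R^{(0)}=L,\qquad R^{(t)}=R^{(t-1)}-\bm g_t\bm g_t^\top/R^{(t-1)}_{j_t,j_t},
\end{equation}
where $\bm g_t$ is column $j_t$ of $R^{(t-1)}$. For $i\notin S^{(t)}$, the marginal gain $f(S^{(t)}\cup\{i\})-f(S^{(t)})$ equals $\log R^{(t)}_{i,i}$~\cite{CZZ18}.

In all algorithms, ties go to the smaller index. Accordingly, the \emph{key} of $i$ at time $t$ is $\kappa_i(t)=(R^{(t)}_{i,i},-i)$, and keys are compared lexicographically. By~\eqref{eq:schur}, $\kappa_i(t)$ is non-increasing in $t$. In step $t$, \textsc{Greedy} takes the unselected item with the largest $\kappa_i(t-1)$. It stops early if no gain is positive, that is, if all these keys are smaller than $(1,0)$. Its output $S^{(k')}$, where $k'\le k$, is the \emph{greedy solution}.

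\textsc{LazyFastGreedy} stores an old key $\kappa_i(u_i)$ for each item, having computed $u_i$ entries of its row in the Cholesky factor. It repeatedly brings the largest stored key up to date and accepts its item if that key remains the largest. Its cost parameter is $U=\sum_iu_i\le kn$, taken at termination. Define the \emph{cutoff}
\[
\theta=\kappa_{j_k}(k-1)\ \text{ if }k'=k,\qquad \theta=(1,0)\ \text{ if }k'<k.
\]
We use only two properties of the final state, both immediate from the acceptance and stopping rules:
\begin{equation}\label{eq:lazy}
u_{j_t}=t-1\quad(t\le k'),\qquad\qquad \kappa_i(u_i)<\theta\quad(i\notin S^{(k')}).
\end{equation}

\subsection{Arithmetic on multivariate polynomials}
Let $m$ be a constant and $q=\Ord(\log n)$. Consider variables $x=(x_1,\dots,x_m)$, where each $x_b$ is a \emph{group} of $q$ variables. A group has $N_e=\binom{q+e}{q}=\prod_{i=1}^q\frac{e+i}{i}$ monomials of degree at most $e$. For an exponent vector $\gamma=(\gamma_1,\dots,\gamma_m)$, let $|\gamma|=(|\gamma_1|,\dots,|\gamma_m|)$ list its degrees in the groups.

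For $\bm e\in\mathbb Z_{\ge0}^m$, let $\Lambda(\bm e)=\{\gamma\in\mathbb Z_{\ge0}^{qm}:|\gamma|\le\bm e\}$, and let $\cP(\bm e)$ be the span of the monomials with exponents in $\Lambda(\bm e)$. Its dimension is $\prod_bN_{e_b}$. A scalar $e$ in place of $\bm e$ stands for $(e,\dots,e)$. The linear map $\trunc_r$ deletes all monomials outside $\cP(r)$. All degrees below are $\Ord(\log n)$, and a coefficient can be looked up in $\tO(1)$ time. The next lemma is standard (see~\cite{LS03,HS13}); we include a proof for this range of parameters.

\begin{lem}\label{lem:poly}
\begin{enumerate}
\item[(i)] Evaluation at the points of $\Lambda(\bm e)$ is a bijection from $\cP(\bm e)$ to $\R^{\Lambda(\bm e)}$. This map, its inverse, and any shift $P(x)\mapsto P(p+x)$ take $\tO(\prod_bN_{e_b})$ time.
\item[(ii)] An $n_1\times n_2$ matrix over $\cP(\bm e)$ and an $n_2\times n_3$ matrix over $\cP(\bm e')$ can be multiplied in $\tO(\MM(n_1,n_2,n_3)\prod_bN_{e_b+e'_b})$ time.
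\item[(iii)] If both matrices are over $\cP(r)$, then $\trunc_r$ of their product takes $\tO(\MM(n_1,n_2,n_3)N_r^m)$ time.
\end{enumerate}
\end{lem}
\begin{proof}
The set $\Lambda(\bm e)$ is down-closed, so its fibers along a coordinate axis are initial intervals of length $\Ord(\log n)$. Shifting one variable acts on each fiber of coefficients by an invertible triangular matrix. So does changing, in one variable, from powers to binomial coefficients. If $P=\sum_\beta P_\beta\binom x\beta$, then $P(\gamma)=\sum_{\beta\le\gamma}P_\beta\binom\gamma\beta$, where the binomial coefficients are products over the coordinates. This map is again a composition of invertible triangular maps on fibers, one axis at a time. Applying or inverting these maps on all $qm$ axes proves (i).

For (ii), evaluate on $\Lambda(\bm e+\bm e')$, multiply at each point, and interpolate. For (iii), split each factor into its $(r+1)^m=\tO(1)$ components that are homogeneous in every group. The truncated product is the sum of the products of those pairs of components whose degrees add up to at most $r$ in every group. Apply (ii) to each pair.
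\end{proof}

\section{Fast column queries to a matrix product}\label{sec:column}
We are given $X\in\R^{n\times D}$ and $Y\in\R^{D\times n}$ and must return adaptively requested columns of $XY$.

We encode rows of $X$ as coefficients of a polynomial $\bX$ of degree $r$, and columns of $Y$ as values of a polynomial $\bY$. A query then asks for $\bX(x)\bY(p)$ at a given point $p$. Stored products of $\bX$ with derivatives of $\bY$ give this polynomial up to an error $\bX W$, where $W$ vanishes to order $a$ at $p$. Since the answer has degree $r$, the error matters only up to order $r$ around $p$, and so depends only on the Taylor coefficients of $\bX$ of order at most $r-a$. With logarithmically many variables, these are a polynomially small fraction of all coefficients.

\subsection{Data structure}
Fix integers $1\le a\le r\le s=\Ord(\log n)$ with $N_s^m\le n$. Put $\nu=\lceil n/N_r^m\rceil$ and $\nu'=\lceil n/N_s^m\rceil$.

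After padding with zeros, divide the rows of $X$ into $\nu$ tiles of $N_r^m$ rows. Reading each column of a tile as a list of coefficients gives a matrix $\bX\in\cP(r)^{\nu\times D}$. Divide the columns of $Y$ into $\nu'$ tiles of $N_s^m$ columns. For tile $v$, let $\bY_v\in\cP(s)^D$ take these columns as its values on $\Lambda(s)$. A column of $XY$ is now named by a pair $(v,p)\in[\nu']\times\Lambda(s)$, and its entries are the coefficients of $\bX(x)\bY_v(p)$.

We store all the $\bY_v$ and two further objects.
\begin{itemize}
\item The \emph{table} holds $G_{v,\gamma}=\bX\cdot\partial^\gamma\bY_v/\gamma!\in\cP(r+s-|\gamma|)^\nu$ for all $v\in[\nu']$ and $\gamma\in\Lambda(a-1)$.
\item There is a \emph{cache} for each group $b$ and each of the $N_s$ possible values of $p_b$. It holds the terms of $\bX(x_1,\dots,p_b+x_b,\dots,x_m)$ that have degree at most $r-a$ in $x_b$.
\end{itemize}

Consider a query $(v,p)$, and use local variables $y=x-p$. Write $\bY_v(p+y)=\sum_{\bm e}Y_{\bm e}(y)$, where $Y_{\bm e}$ is homogeneous of degree $e_b$ in each group $y_b$. In particular, $Y_{\bm 0}=\bY_v(p)$. Define
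\[
\lambda_e=\sum_{c=0}^{a-1}(-1)^c\binom ec,\qquad
W_b(y)=\sum_{\bm e\,:\,e_1=\dots=e_{b-1}=0,\ e_b\ge a}\lambda_{e_1}\cdots\lambda_{e_m}Y_{\bm e}(y).
\]

\begin{obs}\label{obs:identity}
With truncation taken in the variables $y$, we have
\begin{equation}\label{eq:identity}
\bX(p+y)\bY_v(p)=\sum_{\gamma\in\Lambda(a-1)}\trunc_r\bigl((-y)^\gamma G_{v,\gamma}(p+y)\bigr)-\sum_{b=1}^m\trunc_r\bigl(\bX(p+y)W_b(y)\bigr).
\end{equation}
\end{obs}
\begin{proof}
The operator $y^\gamma\partial^\gamma/\gamma!$ multiplies $y^\beta$ by $\binom\beta\gamma$. By Vandermonde's identity, the sum of $\binom{\beta_b}{\gamma_b}$ over $|\gamma_b|=c$ is $\binom{|\beta_b|}{c}$. Therefore
\[
\sum_{\gamma\in\Lambda(a-1)}(-y)^\gamma\frac{\partial^\gamma\bY_v}{\gamma!}(p+y)=\sum_{\bm e}\lambda_{e_1}\cdots\lambda_{e_m}Y_{\bm e}(y).
\]
We have $\lambda_0=1$, and $\lambda_e=(1-1)^e=0$ for $0<e<a$. Grouping the terms with $\bm e\ne\bm 0$ by their first nonzero coordinate shows that the right-hand side is $\bY_v(p)+\sum_bW_b$. Now multiply by $\bX(p+y)$ and apply $\trunc_r$, which fixes $\bX(p+y)\bY_v(p)$.
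\end{proof}

A query evaluates the right-hand side of~\eqref{eq:identity} and shifts the result back to the variables $x$. The costs are as follows.

\begin{lem}\label{lem:cost}
The data structure can be built in time
\begin{equation}\label{eq:build}
\tO\Bigl(N_snD+\max_{\bm c\in\{0,\dots,a-1\}^m}\MM\Bigl(\nu,D,\nu'\prod_bN_{c_b}\Bigr)\prod_bN_{r+s-c_b}\Bigr),
\end{equation}
and it returns any column of $XY$ in time
\begin{equation}\label{eq:query}
\tO\Bigl(\nu(N_aN_{r+s-a})^m+N_s^mD+N_r^{m-1}\max_{a\le e\le r}\MM(\nu N_{r-e},D,N_e)\Bigr).
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:poly}(i), interpolating all the $\bY_v$ takes $\tO(nD)$ time, as does building each of the $mN_s$ caches. For the table, fix one of the $a^m=\tO(1)$ vectors $\bm c$. Arrange the vectors $\partial^\gamma\bY_v/\gamma!$ with $|\gamma|=\bm c$ as the columns of a matrix over $\cP(s-\bm c)$. There are at most $\nu'\prod_bN_{c_b}$ columns, and each coefficient is a multiple of a single coefficient of $\bY_v$, computable in $\tO(1)$ time. Multiplying $\bX$ by this matrix using Lemma~\ref{lem:poly}(ii) gives~\eqref{eq:build}.

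We turn to a query. The first sum in~\eqref{eq:identity} is obtained by shifting each $G_{v,\gamma}$, multiplying it by a monomial, and accumulating the coefficients. This takes $\tO(\nu(\sum_{c<a}N_cN_{r+s-c})^m)$ time. Since $N_{c+1}/N_c=1+q/(c+1)$ decreases in $c$, the product $N_cN_{r+s-c}$ is non-decreasing for $c\le a\le(r+s)/2$. This gives the first term of~\eqref{eq:query}, which also covers the final shift. Computing the $W_b$ requires one shift of $\bY_v$ and a rescaling of its coefficients, which gives the second term.

It remains to compute $\trunc_r(\bX(p+y)W_b)$ for each $b$. We may replace $W_b$ by $\trunc_rW_b$, and split it according to its degree $e\in\{a,\dots,r\}$ in $y_b$. The part of degree $e$ has to be multiplied only by the terms of $\bX(p+y)$ of degree at most $r-e\le r-a$ in $y_b$. We obtain these terms from the cache of $(b,p_b)$ by shifting the other groups. This takes $\tO(N_r^{m-1}\nu N_{r-a}D)$ time, which is within the last term of~\eqref{eq:query} at $e=a$.

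Now use the monomials in $y_b$ as matrix indices. The first factor becomes a $\nu N_{r-e}\times D$ matrix, and the second becomes a matrix with $D$ rows and at most $N_e$ columns. Their entries are polynomials in the other $m-1$ groups. Lemma~\ref{lem:poly}(iii) computes the truncated product in $\tO(N_r^{m-1}\MM(\nu N_{r-e},D,N_e))$ time. Finally, we multiply each entry of this product by its two monomials in $y_b$ and add it to the answer for its row tile, at a cost of $\tO(1)$ per coefficient.
\end{proof}

\subsection{Preprocessing in close to linear time}
Using many groups keeps the number of caches small. Taking $r$ much larger than $q$ keeps the table small.

\begin{thm}\label{thm:thin}
For every $\delta\in(0,1)$ there is $\varepsilon\in(0,1)$ with the following property. Any $X\in\R^{n\times D}$ and $Y\in\R^{D\times n}$ with $D\ge n^\delta$ can be preprocessed deterministically in $\Ord(n^{1+\delta}D)$ time so that any column of $XY$ can be computed in $\Ord(n^{1-\varepsilon}D)$ time.
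\end{thm}
\begin{proof}
We may assume that $n$ is large in terms of $\delta$. Set
\[
m=\lceil7/\delta\rceil,\qquad\rho=8^m,\qquad r=s=\rho q,\qquad a=q,\qquad F=N_r,
\]
where $q$ is the largest integer with $F^{m+6}\le n$. By Stirling's formula, $\ln F$ equals a positive constant times $q$, up to $\Ord(\log q)$. Hence $q=\Theta(\log n)$ and $F=n^{1/(m+6)-\ord(1)}$. It follows that
\[
F^6\le\nu=\nu'\le F^6n^{\ord(1)},\qquad \nu F^m\le2n,\qquad D\ge F^6.
\]
We also have $N_a=\binom{2q}{q}\le4^q$, and the product formula for $N_e$ gives
\[
N_{2r}\le2^qF,\qquad 8^{qm}=\rho^q\le F,\qquad
\frac{N_{r-a}}{F}=\prod_{i=1}^q\Bigl(1-\frac q{r+i}\Bigr)\le\Bigl(\frac\rho{\rho+1}\Bigr)^q=n^{-\Omega(1)}.
\]

With schoolbook multiplication, \eqref{eq:build} is
\[
\tO(FnD+\nu^2D\,8^{qm}F^m)=\tO(\nu FnD)\le n^{1+7/(m+6)+\ord(1)}D,
\]
and $7/(m+6)<\delta$.

The first term of~\eqref{eq:query} is at most $\nu F^m8^{qm}\le2nF\le2nD/F^5$. The second is $F^mD\le nD/F^6$. In the third, $N_e\le F$, while the other two dimensions are at least $F^6$. Cut the product into products of shape $F^6\times F^6\times F$, each of which takes $F^{12+\ord(1)}$ time. The third term is then at most
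\[
F^{m-1}\nu N_{r-a}D\,n^{\ord(1)}\le(N_{r-a}/F)\,n^{1+\ord(1)}D.
\]
All three terms are thus at most $n^{1-\Omega(1)}D$.
\end{proof}

\section{Coded greedy algorithm for cardinality-constrained DPP MAP inference}\label{sec:greedy}
The kernel $L=B^\top B$ is a sum of $d$ outer products, one for each row of $B$. By~\eqref{eq:schur}, each step adds one more. We therefore need a \emph{column structure}: it maintains an $n\times n$ matrix, initially zero, under \emph{insertions}, which add the outer product of two given vectors, and \emph{queries}, which return a column.

\begin{lem}\label{lem:dynamic}
Let $\delta$ and $\varepsilon$ be as in Theorem~\ref{thm:thin}. There is a column structure that processes $I$ insertions and $Q$ queries in $\Ord((I+Q)n^{1+\delta}+IQn^{1-\varepsilon})$ time.
\end{lem}
\begin{proof}
Collect the insertions in a buffer. Whenever it holds $D=\lceil n^\delta\rceil$ of them, write their sum as $XY$, preprocess this block by Theorem~\ref{thm:thin}, and empty the buffer. This costs $\Ord(In^{1+\delta})$ in total. A query takes $\Ord(nD)$ time for the buffer and $\Ord(n^{1-\varepsilon}D)$ time for each of at most $I/D$ blocks.
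\end{proof}

This lemma speeds up whole columns, whereas \textsc{LazyFastGreedy} saves work by skipping individual rows. To obtain both savings, we show that few items are still relevant late in the run. For $T\le\min\{k',k-1\}$, call an item $i$ \emph{live at time $T$} if $i\notin S^{(T)}$ and $\kappa_i(T)\ge\theta$. A live item is also live at all earlier times.

\begin{obs}\label{obs:live}
Each $j_t$ is live at all times $T<t$. At most $U/T$ items are live at time $T\ge1$.
\end{obs}
\begin{proof}
If $k'=k$, then $\kappa_{j_t}(t-1)\ge\kappa_{j_k}(t-1)\ge\theta$. If $k'<k$, then $\kappa_{j_t}(t-1)>(1,0)=\theta$. This proves the first claim. For the second, it suffices to show $u_i\ge T$ for each item $i$ live at time $T$. If $i=j_t$, then $t>T$ and $u_i=t-1$ by~\eqref{eq:lazy}. If $i$ is never selected, then $\kappa_i(u_i)<\theta\le\kappa_i(T)$, so $u_i>T$.
\end{proof}

Algorithm~\ref{alg:coded}, which we call \textsc{CodedGreedy}, guesses an upper bound $M$ on $U$. Whenever the number $T$ of selected items is a power of two, it keeps only the best $\lfloor M/T\rfloor$ candidates. It remembers the largest discarded key $\bar\kappa$ in order to detect a wrong guess. The column structure is indexed by the set $A$ as it was at the latest rebuild. Since $A$ only shrinks, the entries of earlier columns needed for a rebuild have already been computed.

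\begin{algorithm}[tb]
\caption{\textsc{CodedGreedy} for cardinality-constrained DPP MAP inference}\label{alg:coded}
\begin{algorithmic}[1]
\State Call \textsc{Attempt}$(M)$ for $M=1,2,4,\dots$ until it returns a set, and output this set
\Function{Attempt}{$M$}
\State $A\gets[n]$, $S\gets\emptyset$, $\bar\kappa\gets(-\infty,0)$; compute $\kappa_i(0)$ for all $i$
\State Build a column structure for $L$ by $d$ insertions
\For{$t=1$ to $k$}
  \If{$t-1\in\{1,2,4,\dots\}$}
    \State Keep in $A$ only the $\min\{|A|,\lfloor M/(t-1)\rfloor\}$ items with the largest keys
    \State $\bar\kappa\gets$ the maximum of $\bar\kappa$ and the keys just discarded
    \State Rebuild the column structure for $R^{(t-1)}[A]$ by $d+t-1$ insertions
  \EndIf
  \State $\kappa\gets$ the maximum of $\bar\kappa$ and the keys $\kappa_i(t-1)$, $i\in A$
  \If{$\kappa<(1,0)$} \Return $S$ \EndIf
  \If{$\kappa=\bar\kappa$} \Return \textsc{fail} \EndIf
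  \State Let $j\in A$ be the item with key $\kappa$, and query its column $\bm g$
  \State Insert $-\bm g\bm g^\top/g_j$, move $j$ from $A$ to $S$, and update the keys in $A$ by~\eqref{eq:schur}
\EndFor
\State \Return $S$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that Algorithm~\ref{alg:coded} returns the greedy solution in $\Ord((n^{1+\eta}+U^{1-\varepsilon})d)$ time. Consequently, the greedy solution can be computed deterministically in time
\[
\Ord\bigl(\min\{\,nd+U(d+\log n),\ (n^{1+\eta}+U^{1-\varepsilon})\,d\,\}\bigr).
\]
In the $L$-input setting, both bounds hold with $k$ in place of $d$.
\end{thm}
\begin{proof}
Keys never increase, so $\bar\kappa$ bounds the current key of every discarded item. By induction, each item selected by an attempt has the largest key among all unselected items, and an early return of $S$ occurs only when no gain is positive. Thus any returned set is the greedy solution.

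We next show that an attempt with $M\ge U$ does not fail. We claim that it never discards a live item. Suppose this holds before the pruning at time $T$. Then all items live at time $T$ are in $A$, and they are exactly the members of $A$ with keys at least $\theta$. By Observation~\ref{obs:live} there are at most $\lfloor M/T\rfloor$ of them, so all are kept. This proves the claim and shows that $\bar\kappa<\theta$ throughout. In step $t\le k'$, the item $j_t$ is therefore in $A$, and its key exceeds both $\bar\kappa$ and $(1,0)$, so it is selected. If $k'<k$, then in step $k'+1$ we have $\kappa<\theta=(1,0)$, and the attempt returns $S$. Hence there are $\Ord(\log n)$ attempts, all with $M\le\max\{1,2U\}$.

For the running time, use Lemma~\ref{lem:dynamic} with $\delta=\eta/2$, and let $\varepsilon'$ be the resulting constant. The rebuilds divide an attempt into $\Ord(\log n)$ phases, each with $I\le d+k\le2d$ insertions. The first phase makes at most one query and costs $\Ord(n^{1+\delta}d)$. Consider a later phase that starts at time $T$ with $n_0\le M/T$ items and makes $Q$ queries. Then $Q\le\min\{T,n_0,k\}$, so
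\[
Qn_0^{1-\varepsilon'}\le(Qn_0)^{1-\varepsilon'/2}\le M^{1-\varepsilon'/2}.
\]
By Lemma~\ref{lem:dynamic}, applied with size $n_0$, the phase costs $\Ord((n^{1+\delta}+M^{1-\varepsilon'/2})d)$. This also covers the $\Ord(n\log n+kn)$ time spent on keys. The total time is therefore
\[
\Ord\bigl((n^{1+\delta}+U^{1-\varepsilon'/2})\,d\log^2n\bigr).
\]
If $U\le n$, this is $\Ord(n^{1+\eta}d)$. Otherwise $\log^2n=\Ord(U^{\varepsilon'/4})$. The first bound follows with $\varepsilon=\varepsilon'/4$.

For the second bound, alternate single operations of Algorithm~\ref{alg:coded} and \textsc{LazyFastGreedy} until one of them halts. In the $L$-input setting, we store only $R^{(t)}-L$ in the column structure and read the column of $L$ directly. Then $I\le k$, and the same analysis applies. In that setting \textsc{LazyFastGreedy} takes $\Ord(n+U(k+\log n))$ time~\cite{HOSFI22}.
\end{proof}

The bound of Theorem~\ref{thm:main} is never worse than that of~\cite{HOSFI22}, and it is polynomially better on every instance with $U\ge n^{1+2\eta}$. For the worst case, it gives the following.

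\begin{cor}\label{cor:worst}
For every $\tau\in(0,1]$ there is $\varepsilon>0$ such that, for all $k\ge n^\tau$, the greedy solution can be computed in $\Ord(k^{1-\varepsilon}nd)$ time, and in $\Ord(k^{2-\varepsilon}n)$ time in the $L$-input setting.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta=\tau/2$, where we may assume $\varepsilon\le1/2$. Then $n^{1+\eta}\le n\sqrt k$ and $U^{1-\varepsilon}\le nk^{1-\varepsilon}$.
\end{proof}

\section{Faster greedy algorithm for large cardinality bounds}\label{sec:large}
When $k$ is large, we can afford more preprocessing in exchange for much cheaper queries. We use Lemma~\ref{lem:cost} with a single group of variables, and merge blocks into wider ones as insertions accumulate, in the manner of Bentley and Saxe~\cite{BS80}.

\begin{lem}\label{lem:large}
There is a deterministic column structure that processes $I$ insertions and $Q$ queries in $\Ord((I+Q)n^{1.46})$ time.
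\end{lem}
\begin{proof}
Assume that $n$ is large. Let $(\Delta_1,\dots,\Delta_4)=(0.45,0.495,0.525,0.545)$, and let $D_\ell$ be the least power of two that is at least $n^{\Delta_\ell}$. Insertions enter a buffer, and every $D_1$ of them form a block of level $1$. Whenever there are $D_{\ell+1}/D_\ell$ blocks of level $\ell\le3$, they are replaced by one block of level $\ell+1$ containing all their outer products. Blocks of levels $1$, $2$, and $3$ are preprocessed by Lemma~\ref{lem:cost}. A block of level $4$ is multiplied out and added to an explicit matrix, which is allocated on first use. A query adds up the columns of the buffer, the blocks, and the explicit matrix.

At most $I/D_\ell$ blocks of level $\ell$ are ever created. By Proposition~\ref{prop:mm}, the cost of level $4$ per insertion has exponent
\[
\omega(1,\Delta_4,1)-\Delta_4\le1+1/(4\Delta_4)<1.459.
\]
The buffer and the explicit matrix contribute $\Ord(n^{1.45})$ to a query.

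For level $\ell\le3$, take $m=1$, and let $q,r,s,a$ be $\ln n$ times $0.25$, $0.25$, $0.45$, and $\alpha_\ell$, respectively, rounded up. The values $\alpha_\ell$ are given in Table~\ref{tab:parameters}. Stirling's formula gives $N_e=n^{H(e/\ln n)+\ord(1)}$ uniformly for $0\le e\le r+s$, where
\[
H(u)=(u+\tfrac14)\ln(u+\tfrac14)-u\ln u-\tfrac14\ln\tfrac14.
\]
To five decimals, $H(0.125)=0.23869$, $H(0.25)=0.34657$, and $H(0.45)=0.45623$. In particular, $N_s\le n$. Define
\[
\xi=1-H(0.25),\qquad\zeta(c)=1-H(0.45)+H(c),\qquad\chi_\ell=\xi+H(0.25-\alpha_\ell).
\]

\begin{table}[tb]
\centering
\caption{Parameters and exponents of the three levels. Computed values are rounded to the digits shown.}\label{tab:parameters}
\vspace{6pt}
\begin{tabular}{cccccccc}\toprule
$\ell$&$\Delta_\ell$&$\alpha_\ell$&$H(\alpha_\ell)$&$H(0.25-\alpha_\ell)$&$H(0.7-\alpha_\ell)$&$\Phi_\ell(\alpha_\ell)$&$\chi_\ell+\Delta_{\ell+1}$\\\midrule
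1&0.450&0.050&0.13517&0.30913&0.53176&1.4446&1.4526\\
2&0.495&0.085&0.18974&0.27889&0.52010&1.4573&1.4573\\
3&0.525&0.105&0.21557&0.25967&0.51318&1.4588&1.4581\\\bottomrule
\end{tabular}
\end{table}

\emph{Insertions.} Divide~\eqref{eq:build} by $D_\ell$. The first term has exponent $1+H(0.45)<1.459$. The exponent of the second is at most the maximum over $c\in[0,\alpha_\ell]$ of
\[
\Phi_\ell(c)=H(0.7-c)+\bar\omega(\xi,\Delta_\ell,\zeta(c))-\Delta_\ell.
\]
The second case of Proposition~\ref{prop:mm} applies here because all three arguments lie in $[0.45,0.76]$. Since $\xi\Delta_\ell<0.35$ and $\zeta(c)>0.54$, we have
\[
\frac{\partial\bar\omega}{\partial\zeta}=\frac{(\xi+\Delta_\ell)^2}{4\xi\Delta_\ell}-\frac{\xi\Delta_\ell}{4\zeta^2}\ge1-\frac{0.35}{4\cdot0.54^2}>\frac12.
\]
Moreover, $H'(u)=\ln(1+1/(4u))$ gives $H'(c)>1$ and $H'(0.7-c)<1/2$ for $0<c\le0.105$. Thus $\Phi_\ell$ is increasing, and its maximum is $\Phi_\ell(\alpha_\ell)<1.459$ by Table~\ref{tab:parameters}.

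\emph{Queries.} Level $\ell$ holds $\Ord(n^{\Delta_{\ell+1}-\Delta_\ell})$ blocks, where $\Delta_{\ell+1}-\Delta_\ell\le0.045$. The first two terms of~\eqref{eq:query} have exponents $\xi+H(\alpha_\ell)+H(0.7-\alpha_\ell)<1.39$ and $H(0.45)+\Delta_\ell<1$. Over all blocks they contribute $\Ord(n^{1.44})$.

We claim that the third term has exponent at most $\chi_\ell+\Delta_\ell$. Note that $\chi_\ell>0.91$. If $a\le e\le r/2$, the exponent is at most $\omega(\chi_\ell,\Delta_\ell,0.24)$. This equals $\chi_\ell+\Delta_\ell$ by Proposition~\ref{prop:mm}, because $\chi_\ell\Delta_\ell/(\chi_\ell+\Delta_\ell)>0.3$. If $r/2<e\le r$, we use $\xi+H(0.125)<0.9$ and $H(0.25)<0.35$. Cutting the inner dimension into pieces of size $n^{0.45}$ bounds the exponent by
\[
\Delta_\ell-0.45+\bar\omega(0.9,0.45,0.35)<\Delta_\ell-0.45+1.36<\Delta_\ell+\chi_\ell.
\]
This proves the claim. Summed over the blocks of level $\ell$, the third term has exponent at most $\chi_\ell+\Delta_{\ell+1}<1.459$.

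Every operation therefore has amortized cost at most $n^{1.459+\ord(1)}$.
\end{proof}

\begin{thm}\label{thm:large}
The greedy solution can be computed deterministically in $\Ord(n^{1.46}d)$ time, and in $\Ord(n^{1.46}k)$ time in the $L$-input setting. In particular, $\Ord(n^{2.46})$ time suffices for every $k$ if $L$ is given or $d=\Ord(n)$.
\end{thm}
\begin{proof}
Compute the diagonal of $L$, and maintain $R^{(t)}$ by Lemma~\ref{lem:large} without discarding any item. By~\eqref{eq:schur}, this takes at most $d+k\le2d$ insertions and $k$ queries, plus $\Ord(n)$ time per step to update and compare the keys. In the $L$-input setting, maintain $R^{(t)}-L$ instead, with at most $k$ insertions.
\end{proof}

Theorem~\ref{thm:large} improves on $\Ord(knd)$ once $k$ exceeds $n^{0.46}$, and Corollary~\ref{cor:worst} covers all smaller powers of $n$. We do not know whether the greedy solution can be computed in matrix multiplication time.

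\end{document}
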